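# Greedy Budget Allocation with Uncertain Trials: Exact Guarantee and Doubly Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy algorithm of Soma et al. (2014) for budget allocation over the bipartite influence model. Its $1-1/e$ guarantee uses only submodularity. We ask what the algorithm gains from the fact that an advertisement can fail.

We first determine its exact worst-case ratio, for every amount of extra budget, when an optimal allocation uses only influence probabilities at most $P$. For every $P<1$ the ratio exceeds $1-1/e$, and the error decays *doubly exponentially* in the budget. With $n$ customers, the algorithm comes within one customer of the optimum using $(\gamma+o(1))\ln\ln n$ times its budget, where $\gamma=P^{-1}\ln\frac1{1-P}$. The previous bound was $\ln n$. If the optimum tries each customer at most $d$ times, then $\gamma(1+\frac12+\dots+\frac1d)$ times its budget suffices to match it exactly.

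We then show that both bounds are asymptotically tight, even when all probabilities equal $P$. Finally, for repeatable trials, we sharpen the classical factor $4$ for total waiting time to the tight factor $4/(2-P)$.

## 1. Introduction

Alon et al. (2012) proposed the *bipartite influence model* for dividing an advertising budget among media channels. A bipartite graph joins a set $S$ of sources to a set $T$ of $n$ targets. A source $s$ that receives $b(s)\le c(s)$ units of budget makes $b(s)$ trials on each of its neighbors, and the $i$th trial succeeds independently with probability $p_s^{(i)}$. Writing $\Gamma(t)$ for the neighbors of $t$, the expected number of activated targets is

$$f(b)=\sum_{t\in T}\Big(1-\prod_{s\in\Gamma(t)}\prod_{i=1}^{b(s)}\big(1-p_s^{(i)}\big)\Big).\tag{1}$$

Let $\mathrm{OPT}(B)$ denote its maximum under total budget $B$.

Soma et al. (2014) placed this problem within submodular maximization over the integer lattice. For probabilities that are nonincreasing in $i$, they gave a fast $(1-1/e)$-approximation algorithm, which spends each unit of budget where it gains most. Their experiments draw the probabilities below a parameter $P$, set to $1$ or $0.1$, but their guarantee is the same for both values. The standard bad examples are coverage instances, in which trials never fail. This suggests three questions.

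1. *The ratio.* Is the greedy algorithm better than $1-1/e$ whenever $P<1$, on every graph? If so, by how much?

2. *The extra budget.* With budget $\tau B$, it obtains at least $(1-e^{-\tau})\mathrm{OPT}(B)$ (Nemhauser et al., 1978). Hence $\tau=\ln n$ brings it within one target of $\mathrm{OPT}(B)$. Such logarithmic factors underlie the known guarantees for reaching a quota (Wolsey, 1982; Goyal et al., 2013; Soma & Yoshida, 2015). Is the logarithm necessary?

3. *The waiting time.* If the trials are made one at a time, the greedy order minimizes the total time until activation within a factor $4$ (Feige et al., 2004; Streeter & Golovin, 2008). How does this factor depend on $P$?

### Our Contribution

Suppose that an optimal allocation uses probabilities at most $P$ and tries each target at most $d$ times, where $d=\infty$ is allowed. Throughout, we write

$$q=1-P,\qquad \gamma=\frac{\ln(1/q)}{P},\qquad H_d=\sum_{j=1}^d\frac1j.$$

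- We determine the exact worst-case trade-off between the greedy budget and the greedy value, for every $P$ and $d$ (Theorems 2.1 and 2.2). With no extra budget and $d=\infty$, the ratio is about $0.71$ for $P=1/2$ and about $0.74$ for $P=0.1$.

- For $P<1$, the relative error at budget $\tau B$ is at most $\exp(1-e^{(\tau-1)/\gamma})$, and it vanishes at $\tau=\gamma H_d$ (Corollary 2.5). The resulting factors $\gamma\ln\ln n$ and $\gamma H_d$ are asymptotically tight even if every source has probability $P$ (Theorem 4.1).

- For repeatable trials, the greedy waiting time is at most $4/(2-P)$ times that of any schedule with probabilities at most $P$. This factor is tight (Theorem 5.1).

For example, the synthetic experiment of Soma et al. with $P=0.1$ has two million targets. The factor sufficient to come within one target of the optimum drops from $14.5$ to $3.9$. The algorithm is unchanged and need not know $P$, $d$ or $B$.

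The bound $\gamma H_d$ resembles the set cover bound of Chvátal (1979), with the two sides of the graph exchanged. There $d$ is the size of a set, whereas here it counts the trials on one element. No such bound holds when $P=1$: for vertex cover, $d=2$, yet the greedy algorithm loses a logarithmic factor (Johnson, 1974).

The closest earlier analysis is by curvature (Conforti & Cornuéjols, 1984), and our case $d=1$ has the same form as that bound. For fixed $P$, however, the curvature of (1) approaches $1$ as targets are shared by more trials, and the guarantee returns to $1-1/e$. Sharpness (Pokutta et al., 2020) also gives better ratios, under a condition on the objective around an optimal solution. Rewarding repeated coverage is not enough by itself: for multi-coverage, the greedy ratio can be arbitrarily close to $1-1/e$ even where linear programming is nearly exact (Fahrbach et al., 2026).

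For a single budget known in advance, rounding a relaxation has a better guarantee than the greedy algorithm. With equal probabilities it gives the ratio $(1-e^{-P})/P$, which is NP-hard to improve (Dudycz et al., 2020; Barman et al., 2021). A short adaptation shows that the best budget factor attainable in polynomial time is $\gamma$ (Proposition 4.2). Thus $\ln\ln n$ is asymptotically the exact price of being greedy.

Section 2 proves the general guarantee, and Section 3 applies it to budget allocation. Section 4 gives lower bounds for equal probabilities, and Section 5 treats the waiting time. The longer proofs are in the appendix.

## 2. Greedy Maximization of Probabilistic Coverage

Consider a finite set of *trials* $a$ with costs $w(a)>0$, and a finite set of targets $t$ with weights $m_t\ge0$. Trial $a$ activates $t$ with probability $p_{a,t}$. For a set $A$ of trials, let

$$u_t(A)=m_t\prod_{a\in A}(1-p_{a,t}),\qquad f(A)=\sum_t\big(m_t-u_t(A)\big).$$

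The *gain* of $a\notin A$ is $\Delta(A,a)=\sum_tu_t(A)p_{a,t}$, so $f$ is monotone and submodular. A *greedy set* is obtained from $\emptyset$ by repeatedly adding a trial that maximizes $\Delta(A,a)/w(a)$, stopping at any time.

Let $0<P\le1$ and $d\in\{1,2,\dots,\infty\}$. A set $O$ of trials is *$(P,d)$-bounded* if, for each $t$, all the probabilities $p_{o,t}$ with $o\in O$ are at most $P$ and at most $d$ of them are positive. Nothing is assumed about trials outside $O$. With the convention $0^0=1$, define

$$D(x)=\inf_{j\in\mathbf Z,\ 0\le j\le d}\big(q^j+jPx\big)\quad(0\le x\le1),\qquad I(\delta)=\int_0^1\frac{dx}{\delta+D(x)}.$$

The main results of this section are the following.

**Theorem 2.1.** *Let $O$ be $(P,d)$-bounded, and let $\delta\ge0$ satisfy $I(\delta)<\infty$. Every greedy set $A$ with $w(A)\ge I(\delta)\,w(O)$ satisfies $(1+\delta)f(A)\ge f(O)$.*

**Theorem 2.2.** *Let $\delta\ge0$ and $0<\tau<I(\delta)$. There are a bipartite influence instance with unit costs and capacities, and a budget $B$, with the following properties. The unique optimal solution $O$ is $(P,d)$-bounded, and the first $\lceil\tau B\rceil$ greedy choices form a set $A$ with $(1+\delta)f(A)<f(O)$.*

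Theorem 2.2 is proved in Appendix A. Together, the theorems say that for $\tau<I(0)$ the worst-case ratio at budget $\tau B$ is $1/(1+\delta)$, where $I(\delta)=\tau$. This ratio is $1-e^{-\tau}$ when $P=1$, and $(1-e^{-P\tau})/P$ when $d=1$.

We record some properties of $D$. It is nondecreasing, and $x\le D(x)\le1$ because $q^j+jP\ge1$. The terms for $j+1$ and $j$ differ by $P(x-q^j)$. Hence an index $1\le j<d$ attains the infimum on $[q^j,q^{j-1}]$, and a finite $d$ attains it on $[0,q^{d-1}]$. If $P<1$, it follows that $D(x)>x$ on $(0,1)$, so the ratio is strictly greater than $1-e^{-\tau}$.

**Lemma 2.3.** *If $p_1,\dots,p_r\in[0,P]$ and $r\le d$, then $\prod_i(1-p_i)+x\sum_ip_i\ge D(x)$ for all $x\in[0,1]$.*

*Proof.* The left side is affine in each $p_i$, so it is minimized at a point of $\{0,P\}^r$. □

### 2.1. A Potential Argument

Submodularity bounds the value that $O$ adds to $A$ by the sum of its individual gains. We subtract only a fraction $x$ of that sum:

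$$\Psi(A,x)=f(A\cup O)-f(A)-x\sum_{o\in O\setminus A}\Delta(A,o).$$

Thus $\Psi(\emptyset,0)=f(O)$, while $\Psi(A,x)\le0$ if $x=1$ or $O\subseteq A$. We will raise $x$ as the algorithm runs. A moving multiplier also appears in the distorted objectives of Feldman (2021). Here it is used only in the analysis.

**Lemma 2.4.** *Let $a$ be a greedy choice at $A$, let $A'=A\cup\{a\}$, and let $0\le x\le x'\le1$. Then*

$$\Psi(A,x)-\Psi(A',x')\le\Big(1+(x'-x)\frac{w(O\setminus A)}{w(a)}-\lambda\Big)\Delta(A,a),\tag{2}$$

*where $\lambda=D(x')$ if $a\notin O$, and $\lambda=x'$ if $a\in O$.*

*Proof.* Write $g=\Delta(A,a)$. The greedy rule gives $\Delta(A,o)\le g\,w(o)/w(a)$ for $o\notin A$. Hence

$$\Psi(A,x)-\Psi(A,x')\le(x'-x)\frac{w(O\setminus A)}{w(a)}\,g.$$

If $a\notin O$, then Lemma 2.3 yields

$$\Psi(A,x')-\Psi(A',x')=\sum_tu_t(A)p_{a,t}\Big(1-\prod_{o\in O\setminus A}(1-p_{o,t})-x'\sum_{o\in O\setminus A}p_{o,t}\Big)\le(1-D(x'))g.$$

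If $a\in O$, then $f(A\cup O)-f(A)$ decreases by $g$. The sum of gains decreases by at least $g$, since it loses the term for $a$ and no other term grows. So $\Psi(A,x')-\Psi(A',x')\le(1-x')g$. □

*Proof of Theorem 2.1.* Let $a_1,\dots,a_m$ be the greedy choices forming $A$, and let $A_i=\{a_1,\dots,a_i\}$. Put

$$K_i=w(O\setminus A_i),\qquad L_i=w(A\setminus A_i),\qquad J(x)=\int_x^1\frac{dy}{\delta+D(y)}.$$

Set $x_0=0$, so that $K_0J(x_0)\le L_0$ by assumption. For $i\ge1$, let $x_i$ be the least number in $[x_{i-1},1]$ with $K_iJ(x_i)\le L_i$. It exists because $J$ is continuous and $J(1)=0$. We claim that

$$\Psi(A_{i-1},x_{i-1})-\Psi(A_i,x_i)\le(1+\delta)\Delta(A_{i-1},a_i).\tag{3}$$

If $x_i=x_{i-1}$, this is immediate from (2). Otherwise $K_iJ(x_i)=L_i$, and therefore

$$K_{i-1}\big(J(x_{i-1})-J(x_i)\big)\le w(a_i)-(K_{i-1}-K_i)J(x_i).$$

Since $D$ is nondecreasing, we also have $x_i-x_{i-1}\le(\delta+D(x_i))(J(x_{i-1})-J(x_i))$. Combining the two inequalities gives

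$$(x_i-x_{i-1})\frac{K_{i-1}}{w(a_i)}\le\big(\delta+D(x_i)\big)\Big(1-\frac{K_{i-1}-K_i}{w(a_i)}J(x_i)\Big).$$

If $a_i\notin O$, the right side equals $\delta+D(x_i)$. If $a_i\in O$, we use $D\le1$, which also implies $J(x)\ge(1-x)/(1+\delta)$. The right side is then

$$\big(\delta+D(x_i)\big)\big(1-J(x_i)\big)\le\big(\delta+D(x_i)\big)\frac{\delta+x_i}{1+\delta}\le\delta+x_i.$$

In both cases it is at most $\delta+\lambda$, so (2) gives (3).

Finally, $L_m=0$ forces $O\subseteq A$ or $x_m=1$. Thus $\Psi(A_m,x_m)\le0$, and summing (3) proves the theorem. □

### 2.2. Faster Convergence under Uncertain Trials

**Corollary 2.5.** *Let $P<1$, let $O$ be $(P,d)$-bounded, and let $A$ be a greedy set with $w(A)\ge\tau\,w(O)$.*

*(a) If $d<\infty$ and $\tau\ge\gamma H_d$, then $f(A)\ge f(O)$.*

*(b) If $\tau\ge1$, then $f(A)\ge\big(1-\exp(1-e^{(\tau-1)/\gamma})\big)f(O)$.*

*Proof.* (a) Let $\alpha_j=D(q^j)$ for $0\le j<d$, and let $\alpha_d=D(0)=q^d$. Then $\alpha_0=1$ and $\alpha_j\ge q^j$. Integrating over the linear pieces of $D$ gives

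$$I(0)=\sum_{j=1}^d\frac1{jP}\ln\frac{\alpha_{j-1}}{\alpha_j}.$$

For $j\ge1$, the coefficient of $\ln\alpha_j$ in this sum is negative. Replacing each $\alpha_j$ by $q^j$ therefore shows that $I(0)\le\gamma H_d$.

(b) We have $q^j=e^{-\gamma jP}$ and $\gamma\ge1$. Hence, for $x>0$,

$$D(x)\ge\min_{z\ge0}\,(e^{-\gamma z}+zx)=\frac x\gamma\Big(1+\ln\frac\gamma x\Big)\ge\frac x\gamma\Big(1+\ln\frac1x\Big).$$

Take $\delta=\exp(1-e^{(\tau-1)/\gamma})\le1$. Splitting the integral at $\delta$ gives

$$I(\delta)\le1+\int_\delta^1\frac{\gamma\,dx}{x(1+\ln(1/x))}=1+\gamma\ln\Big(1+\ln\frac1\delta\Big)=\tau.$$

Now apply Theorem 2.1 and $1/(1+\delta)\ge1-\delta$. □

## 3. Applications of the Greedy Guarantee

### 3.1. Budget Allocation with Nonincreasing Influence Probabilities

Regard each pair $(s,i)$ with $i\le c(s)$ as a trial with probability $p_s^{(i)}$ on the neighbors of $s$. When the probabilities are nonincreasing, the first unused trial of a source is its best one. Hence Algorithm 2 of Soma et al. (2014) builds greedy sets, and Corollary 2.5 gives the following.

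**Theorem 3.1.** *Suppose that costs are uniform and influence probabilities are nonincreasing. Let $b^*$ be an optimal allocation for budget $B$ that uses only probabilities at most $P<1$, and let $d=\max_t\sum_{s\in\Gamma(t)}b^*(s)$. Then the greedy algorithm reaches $\mathrm{OPT}(B)$ within $\lceil\gamma H_dB\rceil$ iterations. For $0<\varepsilon\le n$, it reaches $\mathrm{OPT}(B)-\varepsilon$ within*

$$\Big\lceil\Big(1+\gamma\ln\big(1+\ln\tfrac n\varepsilon\big)\Big)B\Big\rceil$$

*iterations.*

If the capacities run out sooner, both conclusions are trivial. With nonuniform costs, the algorithm chooses by gain per unit cost. The same bounds then hold for its spending, up to the cost of its last trial.

### 3.2. Budget Allocation with a Competitor

In the competitor model of Soma et al., a rival may capture a target $t$ in some round $k$. From that round on, the advertiser's trials on $t$ use a second, smaller sequence of probabilities. Replace $t$ by the pairs $(t,k)$, weighted by the probability that the rival first succeeds in round $k$, including the possibility that it never does. The objective is then a probabilistic coverage function of total weight $n$. If both sequences are nonincreasing, so are the probabilities of each source on each $(t,k)$. Thus Theorem 3.1 holds unchanged.

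### 3.3. Other Applications

**Unreliable sensors.** Suppose that each sensor detects each event independently with probability at most $P$. Section 2 applies directly, and $d$ is the largest number of sensors in the optimal placement that can observe one event.

**Seeds that may decline.** In the independent cascade model (Kempe et al., 2003), suppose that each invited seed accepts independently with probability at most $P$. Take as targets the pairs of a node and a live-edge graph, weighted by the probability of that graph. The total weight is the number of nodes. So the $\ln\ln n$ bound holds on every network for the greedy algorithm with exact gains.

## 4. Lower Bounds under Equal Influence Probabilities

The instances of Theorem 2.2 contain sources of probability $1$ outside the optimal solution. Such sources are not needed for the leading terms of Theorem 3.1.

**Theorem 4.1.** *Fix $0<P<1$. There are bipartite influence instances with $n\to\infty$, unit costs and capacities, and all probabilities equal to $P$, together with budgets $B$, such that some greedy set $A$ satisfies*

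$$|A|\ge(\gamma-o(1))\,B\ln\ln n\qquad\text{and}\qquad f(A)<\mathrm{OPT}(B)-1.$$

*In these instances, $\ln|S|=(1+o(1))\ln\ln n$.*

The proof is in Appendix B. Since $d\le|S|$, both bounds of Theorem 3.1 are asymptotically tight, including the constant $\gamma$.

The same constant is the threshold for arbitrary polynomial-time algorithms. The following is a budget version of the results of Dudycz et al. (2020) and Barman et al. (2021), proved by standard methods.

**Proposition 4.2.** *Fix a rational $0<P<1$, and suppose that costs are uniform and all probabilities are at most $P$. One can find at most $\lceil\gamma B\rceil$ trials of value at least $\mathrm{OPT}(B)-\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For every constant $\tau<\gamma$, it is NP-hard to find at most $\tau B$ trials of value at least $\mathrm{OPT}(B)-1$.*

*Proof.* Maximize the concave function $\sum_tm_t\big(1-\prod_a(1-p_{a,t})^{x_a}\big)$ subject to $0\le x_a\le1$ and $\sum_ax_a\le B$, to within $\varepsilon$. Its maximum is at least $\mathrm{OPT}(B)$. Let $y_a=\min\{1,\gamma x_a\}$.

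For $p\le P$ we have $1-py_a\le(1-p)^{x_a}$. This is clear if $y_a=1$, and otherwise it follows from $\ln\frac1{1-p}\le\gamma p$. So choosing each trial independently with probability $y_a$ gives expected value at least $\mathrm{OPT}(B)-\varepsilon$. Pipage rounding (Calinescu et al., 2011) finds a set of at most $\lceil\sum_ay_a\rceil$ trials whose value is at least this expectation.

For hardness, we use the theorem of Feige (1998) in the form given by Feige et al. (2004). For all constants $c,\eta>0$, it is NP-hard to distinguish the following two kinds of set systems on $n$ points:

- $B$ disjoint sets cover all points;
- for every $r\le cB$, any $r$ sets cover at most $(1-(1-1/B)^r+\eta)n$ points.

We may assume that $B$ and $n$ exceed any given constant, since otherwise enumeration decides the question. Take $c=\gamma$, and make each set a source of probability $P$. In the first case, $\mathrm{OPT}(B)\ge Pn$. The value of a collection is its expected coverage when each member is kept with probability $P$. So in the second case, $\tau B$ sources have value at most $(1-(1-P/B)^{\tau B}+\eta)n$. Since $1-e^{-\tau P}<P$, this is below $Pn-1$ for small $\eta$ and large $B$ and $n$. □

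## 5. Waiting Time under Repeatable Trials

Now suppose that each source can be used any number of times, with probabilities that do not change, and that every target can be activated. A *schedule* selects one source in each round $1,2,\dots$, without observing the outcomes. Its *waiting time* is the weighted sum, over the targets, of the expected round of activation. The greedy schedule always selects a source of largest gain.

**Theorem 5.1.** *Let $0<P\le1$. The waiting time of the greedy schedule is at most $4/(2-P)$ times that of any schedule that uses only probabilities at most $P$. No smaller factor has this property.*

At $P=1$ this is the factor $4$ of Feige et al. (2004), whose proof compares the two schedules under one rescaling of time. The proof in Appendix C averages Lemma 2.3 over a geometric distribution of rescalings.

## 6. Conclusion

We have determined how the guarantee of greedy budget allocation depends on the largest probability used by an optimal allocation. Any fixed chance of failure turns exponential convergence into doubly exponential convergence, and reduces the budget factor from $\ln n$ to $(\gamma+o(1))\ln\ln n$.

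One case is not settled exactly. The tight examples for Theorems 2.2 and 5.1 use sources of probability $1$ outside the comparison solution. When *every* probability is at most $P$, all our guarantees hold and the budget factors remain asymptotically tight. We do not know the exact ratio at $\tau=1$, or the exact waiting-time factor, under that stronger assumption.

## A. Proof of Theorem 2.2

By monotone convergence, we can increase $\delta$ slightly and make $d$ finite while keeping $\tau<I(\delta)$. We prove $(1+\delta)f(A)\le f(O)$ for the new $\delta>0$, which gives the strict inequality for the original one. We first allow a continuum of weighted targets.

For $x\in[0,1]$, let $j(x)\in\{1,\dots,d\}$ attain $D(x)$. Except at finitely many points, $D'(x)=j(x)P$ and $D(x)-xD'(x)=q^{j(x)}$. Put $\rho(x)=(\delta+D(x))^{-2}$, and let $B$ be large.

**The set $O$.** Let $O$ consist of sources $o_\theta$, for $\theta\in\mathbf Z_B$, each of probability $P$. Each has a private target of weight $1/(BP(1+\delta))$. The other targets are the pairs $(x,\theta)\in[0,1]\times\mathbf Z_B$, with weight density $\rho(x)/B$. The target $(x,\theta)$ is adjacent to $o_{\theta+1},\dots,o_{\theta+j(x)}$.

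The derivative of $x/(\delta+D(x))$ is $(\delta+D-xD')\rho$, so the latter has integral $1/(1+\delta)$. Hence

$$f(O)=\frac1{1+\delta}+\int_0^1(1-D+xD')\rho\,dx=(1+\delta)\int_0^1\rho\,dx.\tag{4}$$

**The greedy choices.** Suppose that the targets with $x<y$ are active and all others are untouched. Then each $o_\theta$ has gain

$$g(y)=\frac1B\Big(\frac1{1+\delta}+\int_y^1D'\rho\,dx\Big)=\frac1{B(\delta+D(y))}.$$

Set $y_0=0$, and define $y_{i+1}$ by $\int_{y_i}^{y_{i+1}}\rho\,dx=g(y_i)$ for as long as a solution in $[0,1]$ exists. Let $y_r$ be the last point obtained. For $0\le i<r$, add a source $v_i$ of probability $1$, adjacent to the targets with $y_i\le x<y_{i+1}$. Since $g$ is nonincreasing, $v_0,\dots,v_{r-1}$ is a sequence of greedy choices. By (4), their total value is at most $f(O)/(1+\delta)$.

Each of these $r$ intervals, and the leftover interval $[y_r,1]$, has length $O(1/B)$. As $D$ is Lipschitz, each such interval $E$ satisfies

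$$\int_E\frac{dx}{\delta+D}=\int_E(\delta+D)\rho\,dx\le\frac{1+O(1/B)}B.\tag{5}$$

Summing gives $r+1\ge(1-o(1))BI(\delta)$. So $r\ge\lceil\tau B\rceil$ for large $B$.

**Optimality of $O$.** Since $q^{j(x)}\le\min\{q,D(x)\}$, we have

$$\frac{q^{j(x)}}{\delta+D(x)}\le\frac q{\delta+q}<\frac1{1+\delta}.$$

Together with (5), this shows that $\Delta(O,v_i)<1/(B(1+\delta))$ for large $B$. Now let $X\ne O$ have at most $B$ sources. Then $O\setminus X$ is nonempty and at least as large as $X\setminus O$. The private targets and submodularity give

$$f(X)\le f(X\cup O)-\frac{|O\setminus X|}{B(1+\delta)}\le f(O)+\sum_{v\in X\setminus O}\Delta(O,v)-\frac{|O\setminus X|}{B(1+\delta)}<f(O).$$

**Removing weights and ties.** Merge targets with equal neighborhoods, which leaves finitely many. Give $v_i$ a private target of weight $(r-i)\eta$ for a small $\eta>0$. This makes each of the first $r$ greedy choices unique. All required inequalities are now strict, so we may perturb the weights to rationals, scale them to integers, and replace each target by that many copies. □

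## B. Proof of Theorem 4.1

Let $Z\to\infty$, and put

$$h=\lceil\ln^2Z\rceil,\qquad M=\lfloor q^{-h}\rfloor,\qquad B=Zh^2,\qquad N=\lceil\gamma B\ln Z\rceil.$$

Note that $\ln M=(1-o(1))h\ln(1/q)$ and $\ln Z=o(\ln M)$. We first build a probabilistic coverage instance and then convert it.

**Construction.** For $1\le z\le Z$, layer $z$ consists of the targets $(z,\theta)$ with $\theta\in\mathbf Z_B$, each of weight $M^z$. Let $O=\{o_\theta:\theta\in\mathbf Z_B\}$. The trials $o_{\theta+1},\dots,o_{\theta+zh}$ have probability $P$ on $(z,\theta)$, and the others in $O$ have probability $0$. The weight that $O$ leaves inactive is

$$B\sum_{z=1}^ZM^zq^{zh}\le BZ.\tag{6}$$

For each $1\le y\le Z$, add $N$ *decoys of type $y$*, and let $\beta_y=1+y/Z^2$. Such a decoy has probability $\beta_yPzh/B\le P$ on every target of each layer $z\ge y$, and probability $0$ on lower layers.

**The greedy choices.** Run the greedy algorithm until it has made $N$ choices or is about to choose a decoy of type $1$. Let $A$ be the resulting set. Every type is available throughout this run.

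While only decoys have been chosen, all targets of layer $z$ have the same inactive weight $U_z$. The gains of a trial in $O$ and of a decoy of type $y$ are then, respectively,

$$Ph\sum_{z\ge1}zU_z\qquad\text{and}\qquad\beta_yPh\sum_{z\ge y}zU_z.$$

Type $1$ beats every trial in $O$. So $A$ consists of decoys and leaves layer $1$ untouched. By (6),

$$f(O)-f(A)\ge BM-BZ>1.$$

We claim that $|A|\ge(\gamma-o(1))B\ln Z$. This is clear if $|A|=N$. Otherwise, let $i_z$ be the first step at which the greedy choice has type at most $z$, so that $i_1=|A|+1$.

Fix $z\ge2$. At step $i_{z-1}$, some type $y<z$ is at least as good as type $y+1$. Since $\beta_{y+1}-\beta_y=Z^{-2}$, this means

$$zU_z\le\sum_{z'>y}z'U_{z'}\le Z^2\beta_y\,yU_y.$$

Hence $U_z\le2Z^2M^{z-1}$ just before step $i_{z-1}$. On the other hand, $U_z=M^z$ just before step $i_z$. Each step multiplies $U_z$ by at least $1-\pi_z$, where $\pi_z=(1+1/Z)Pzh/B\le2/h$. Therefore, uniformly in $z$,

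$$i_{z-1}-i_z\ge\frac{\ln(M/(2Z^2))}{\ln(1/(1-\pi_z))}=(1-o(1))\frac{\gamma B}z.$$

Summing over $z=2,\dots,Z$ proves the claim.

**Making all probabilities equal.** Keep only the trials in $S=O\cup A$. The set $A$ is still greedy, and $|S|=Z^{1+o(1)}$. With $Q=BZ^2$, every number $Qp_{a,t}/P$ is an integer in $[0,Q]$.

Replace each target $t$ by $m_t$ copies of every pair $(t,\omega)$ with $\omega\in\{1,\dots,Q\}^S$. Make each $a\in S$ a source of probability $P$, adjacent to $(t,\omega)$ exactly when $\omega_a\le Qp_{a,t}/P$. For uniform $\omega$, these adjacencies are independent. Thus the whole function $f$ is multiplied by $Q^{|S|}$, which preserves the greedy choices and the inequality $f(O)-f(A)>1$.

Finally, $Q^{|S|}\le n\le BZM^ZQ^{|S|}$, so $\ln n=Z^{1+o(1)}$. Both $\ln\ln n$ and $\ln|S|$ are therefore $(1+o(1))\ln Z$. □

## C. Proof of Theorem 5.1

### C.1. The Upper Bound

Let $X_t$ be the round in which the greedy schedule activates $t$, minus an independent uniform variable on $(0,1)$. Define $X_t^*$ in the same way for the comparison schedule. Put $L=\sum_tm_t\mathbf E X_t$ and $L^*=\sum_tm_t\mathbf E X_t^*$. The two waiting times exceed these numbers by the same constant, so it suffices to prove $L^*\ge\frac{2-P}4L$.

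Each greedy round removes at least a fixed fraction of the expected inactive weight, so $L<\infty$. Let $R(\sigma)$ be the greedy gain in round $\lceil\sigma\rceil$. Then $L=\int_0^\infty\sigma R(\sigma)\,d\sigma$.

Let $h_t(s)$ be the sum of the probabilities on $t$ in the first $s$ rounds of the comparison schedule, interpolated linearly for real $s$. Every source is available in every greedy round. Also, $m_t\Pr(X_t>\sigma)$ is at most the inactive weight of $t$ before round $\lceil\sigma\rceil$. Hence

$$\sum_tm_t\Pr(X_t>\sigma)\,h_t(s)\le sR(\sigma)\qquad(s,\sigma>0).\tag{7}$$

Take $d=\infty$. For integer $s$, Lemma 2.3 gives

$$\Pr(X_t^*>s)\ge D(x)-x\,h_t(s)\qquad(0\le x\le1).\tag{8}$$

Both sides are affine in $s$ between integers, so (8) holds for all $s\ge0$. Define

$$\xi(v)=q^{\lfloor2v/P\rfloor}=\sum_{j\ge1}Pq^{j-1}\,\mathbf 1[v<jP/2].$$

Substitute $x=\xi(s/X_t)$ in (8), take expectations, integrate over $s$, and sum with weights $m_t$. Applying (7) with $\sigma=2s/(jP)$, we obtain

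$$L^*\ge L\int_0^\infty D(\xi(v))\,dv-\sum_{j\ge1}Pq^{j-1}\int_0^\infty sR\Big(\frac{2s}{jP}\Big)ds.$$

Since $D(q^j)=q^j(1+jP)$, the first term equals

$$L\cdot\frac P2\sum_{j\ge0}q^j(1+jP)=\frac{2-P}2L.$$

The subtracted term equals

$$L\sum_{j\ge1}Pq^{j-1}\Big(\frac{jP}2\Big)^2=\frac{2-P}4L.$$

This proves the upper bound.

### C.2. Tightness

Fix $Z$, and let $k$ be a large multiple of $Z!$. Take sources $o_1,\dots,o_k$ of probability $P$. For $1\le z\le Z$, layer $z$ has total weight $1$ and is split into

$$n_z=\Big\lceil\frac{2k}{Pz(z+1)}\Big\rceil-1$$

equal parts. Each part consists of $k/z$ targets of equal weight, indexed by the residues $\theta$ modulo $k/z$. Target $\theta$ is adjacent to those $o_i$ with $i\equiv\theta$. Each part also has its own source of probability $1$, adjacent to all its targets.

While $z$ is the highest layer that is not fully active, every $o_i$ has gain at most $Pz(z+1)/(2k)<1/n_z$. Moreover, $n_z$ is strictly decreasing in $z$ for large $k$. So the greedy schedule activates the parts one at a time, from layer $Z$ down to layer $1$. Its waiting time is at least $\sum_z(z-1)n_z$.

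The schedule that cycles through $o_1,\dots,o_k$ tries each target of layer $z$ once every $k/z$ rounds, with the first trials spread evenly over one period. Its waiting time is

$$\sum_{z=1}^Z\Big(\frac kz\Big(\frac1P-\frac12\Big)+\frac12\Big)=\frac{k(2-P)}{2P}H_Z+\frac Z2.$$

As $k\to\infty$, the ratio of these two expressions tends to

$$\frac4{2-P}\cdot\frac1{H_Z}\sum_{z=1}^Z\frac{z-1}{z(z+1)},$$

which tends to $4/(2-P)$ as $Z\to\infty$. □
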